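# A Short Proof of the Intercept-Angle Limits in Linearized Guidance with Acceleration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the acceleration command restricts the angles at which a target can be intercepted. Azaryahu and Shaferman determined this restriction exactly for a linearized planar engagement with a fixed final time, a known target maneuver, zero-order missile dynamics, and a strictly monotonic miss influence function. A shorter proof of their result is given here. After the command is split into two complementary weights, necessity takes one line and sufficiency follows by sliding one pulse. The limiting angles are then obtained by inverting an increasing function. Under the same assumption on the geometry, the proof also covers missile dynamics with a positive log-concave step response, such as a first-order lag. Their bounded linear-quadratic law for arbitrary linear missile dynamics is proved as well, together with its existence and uniqueness.

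## I. Introduction

An interceptor that must arrive at a prescribed angle spends one acceleration budget on two tasks: removing the miss and turning the velocity vector. It is therefore natural to ask which pairs of demands can be met, and which command is optimal when the budget is tight.

Optimal guidance with a terminal angle requirement goes back to Kim and Grider [1]. Shaferman and Shima [2] treated maneuvering targets by reducing the state to a zero-effort miss and a zero-effort angle. Hard command bounds without an angle requirement were studied by Rusnak and Meir [3] and, for time-varying bounds, by Nahum and Shaferman [4].

Azaryahu and Shaferman [5] combined the two requirements. They formulated the bounded optimal law and, for zero-order dynamics with a strictly monotonic miss influence function, proved necessary and sufficient reachability conditions that yield the minimum and maximum intercept angles. Their proof has four stages. Convex combinations show that the reachable miss corrections form an interval. A sign analysis on each side of a switch identifies each endpoint. The endpoints are differentiated with respect to the commanded angle. Finally, their ranges are examined to decide which condition fails first.

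Related reachable sets have been described by convex geometry. Haddad and Halder [6] used support functions for chains of integrators. Nguyen, Cortés, and Kramer [7] treated planar single-input systems with distinct real eigenvalues, using compactness, exposed points, and a count of the zeros of a switching function.

This paper proves the reachability result of [5] in full from one inequality and the intermediate value theorem. The conditions are first rewritten as a single inequality imposed on two complementary weights. In that form, both sides of the reachable set come from the same line, and the miss and the angle appear on opposite sides of the inequality, so solving for the angle is immediate. The proof needs no convexity or compactness of the reachable set, no switching function, and no analysis of moving endpoints. It also extends to missile dynamics with a positive log-concave step response, whereas the reachability analysis of [5] is confined to zero order.

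The tools are classical. The inequality is Steffensen's [8], and its derivation by substitution is a known one; see Mitrinović [9] for the history of the inequality and Rabier [10] for a related form with a convex primitive. Matching moments by indicators of intervals is familiar from the Markov moment problem [11]. The finite-dimensional dual function used for the optimal law follows the approach to constrained smoothing of Micchelli and Utreras [12]. The contribution here is the symmetric reduction that lets these tools replace the four stages above, together with the extension to lagged dynamics. None of the cited results is assumed in the proofs.

Sections II and III set up the model and reduce it to two integrals, and Sec. IV proves the bounded optimal law. Section V, which does not depend on Sec. IV, proves the reachability result. Section VI concludes.

## II. Model Derivation

The linearized planar model of [5] is used throughout. The missile and target have constant speeds $V_M$ and $V_T$ and lateral accelerations $a_M$ and $a_T$. Let $y$ be their relative displacement normal to the initial line of sight, and let $\Delta\gamma$ be the sum of their flight-path angles.

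The final time $t_f$ is fixed, and $t_{go}=t_f-t>0$. Future signals are written as functions of their time-to-go $\xi\in[0,t_{go}]$, while dots denote derivatives in forward time. The kinematics are

$$
\ddot y=K_T(\xi)\,a_T-K_M(\xi)\,a_M,\qquad \Delta\dot\gamma=\frac{a_T}{V_T}+\frac{a_M}{V_M} \tag{1}
$$

where the projection coefficients $K_M$ and $K_T$ are given polynomials and the future target acceleration is known.

The missile responds to its command $u$ through $\dot{\mathbf x}_M=\mathbf A_M\mathbf x_M+\mathbf b_Mu$ and $a_M=\mathbf c_M^T\mathbf x_M+d_Mu$. With $h(\xi)\triangleq\mathbf c_M^Te^{\mathbf A_M\xi}\mathbf b_M$ and the free response $a_M^0$, this gives

$$
a_M(\eta)=a_M^0(\eta)+d_M\,u(\eta)+\int_\eta^{t_{go}}h(\xi-\eta)\,u(\xi)\,d\xi \tag{2}
$$

## III. Guidance Problem Formulation and Order Reduction

### A. Optimization Problem

A command is admissible if it is measurable and $|u|\le u_{\max}$, where $u_{\max}>0$. Commands that agree almost everywhere are identified. For a commanded angle $\chi_c$ and weights $a,b\ge0$, the cost is

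$$
\mathcal J(u)=\frac a2\,y^2(t_f)+\frac b2\,[\Delta\gamma(t_f)-\chi_c]^2+\frac12\int_0^{t_{go}}u^2\,d\xi \tag{3}
$$

The terminal demands are $y(t_f)=0$ and $\Delta\gamma(t_f)=\chi_c$. They are called reachable if some admissible command meets both.

### B. Order Reduction

Integrating Eq. (1) gives

$$
\begin{aligned}
y(t_f)&=y(t)+t_{go}\,\dot y(t)+\int_0^{t_{go}}\eta\,(K_Ta_T-K_Ma_M)\,d\eta\\
\Delta\gamma(t_f)&=\Delta\gamma(t)+\int_0^{t_{go}}\Bigl(\frac{a_T}{V_T}+\frac{a_M}{V_M}\Bigr)d\eta
\end{aligned}\tag{4}
$$

The values of these expressions for $u\equiv0$ are the zero-effort miss $Z_1$ and the zero-effort angle $Z_2$. The required corrections are $R_1\triangleq-Z_1$ and $R_2\triangleq\chi_c-Z_2$. Inserting Eq. (2) and exchanging the order of integration, the terminal error becomes

$$
\begin{bmatrix}y(t_f)\\ \Delta\gamma(t_f)-\chi_c\end{bmatrix}=\int_0^{t_{go}}\tilde{\mathbf B}\,u\,d\xi-\mathbf R,\qquad \mathbf R\triangleq\begin{bmatrix}R_1\\R_2\end{bmatrix} \tag{5}
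$$

The components of $\tilde{\mathbf B}$ are the influence functions

$$
\tilde B_1(\xi)=-d_M\,g(\xi)-\int_0^\xi h(\xi-\eta)\,g(\eta)\,d\eta,\qquad \tilde B_2(\xi)=\frac{H(\xi)}{V_M} \tag{6}
$$

where $g(\xi)\triangleq\xi K_M(\xi)$ and $H(\xi)\triangleq d_M+\int_0^\xi h\,d\eta$ is the missile step response. Both influence functions are real analytic. Their primitives are denoted by $\mathcal Q_i(\xi)\triangleq\int_0^\xi\tilde B_i\,d\eta$.

## IV. Bounded Optimal Guidance Law

### A. Bounded Optimal Controller

Let $\mathbf W\triangleq\operatorname{diag}(a,b)$ and $\operatorname{clip}(w)\triangleq\max\{-u_{\max},\min\{w,u_{\max}\}\}$. For $\mathbf z\in\mathbb R^2$, define

$$
\bar u_0(\xi)\triangleq-\tilde{\mathbf B}^T(\xi)\,\mathbf W\mathbf z,\qquad \bar u(\xi)\triangleq\operatorname{clip}[\bar u_0(\xi)] \tag{7}
$$

*For arbitrary linear missile dynamics, the equation*

$$
\mathbf z=\int_0^{t_{go}}\tilde{\mathbf B}\,\bar u\,d\xi-\mathbf R \tag{8}
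$$

*has exactly one solution. The corresponding $\bar u$ is the unique admissible minimizer of $\mathcal J$, and $\mathbf z$ is its terminal error.*

To find a solution, put $\psi(w)\triangleq\int_0^w\operatorname{clip}(r)\,dr\ge0$ and consider

$$
D(\boldsymbol\mu)\triangleq\frac12|\boldsymbol\mu|^2+\boldsymbol\mu^T\mathbf W^{1/2}\mathbf R+\int_0^{t_{go}}\psi\bigl(-\tilde{\mathbf B}^T\mathbf W^{1/2}\boldsymbol\mu\bigr)\,d\xi,\qquad \boldsymbol\mu\in\mathbb R^2 \tag{9}
$$

This function is continuously differentiable and tends to infinity with $|\boldsymbol\mu|$, so it has a minimum. There, $\nabla D=\mathbf 0$ reads $\boldsymbol\mu=\mathbf W^{1/2}\mathbf z$, with $\mathbf z\triangleq\int_0^{t_{go}}\tilde{\mathbf B}\operatorname{clip}(-\tilde{\mathbf B}^T\mathbf W^{1/2}\boldsymbol\mu)\,d\xi-\mathbf R$. Since $\mathbf W^{1/2}\boldsymbol\mu=\mathbf W\mathbf z$, this $\mathbf z$ solves Eq. (8).

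Now take any solution of Eq. (8) and any admissible $u$, and set $\mathbf d\triangleq\int_0^{t_{go}}\tilde{\mathbf B}(u-\bar u)\,d\xi$. Expanding the squares in Eq. (3) gives

$$
\mathcal J(u)-\mathcal J(\bar u)=\frac12\mathbf d^T\mathbf W\mathbf d+\frac12\int_0^{t_{go}}(u-\bar u)^2\,d\xi+\int_0^{t_{go}}(\bar u-\bar u_0)(u-\bar u)\,d\xi \tag{10}
$$

The last integrand is nonnegative. Its first factor vanishes where $|\bar u_0|\le u_{\max}$, both factors are nonpositive where $\bar u_0>u_{\max}$, and both are nonnegative where $\bar u_0<-u_{\max}$. Hence $\bar u$ is the unique minimizer. Any two solutions of Eq. (8) therefore give the same command, and so they coincide.

### B. Saturated and Unsaturated Arcs

By analyticity, each of the equations $\bar u_0=\pm u_{\max}$ either holds identically or has finitely many roots in $[0,t_{go}]$. The horizon thus splits into finitely many arcs, and the switching times are among these roots.

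Let $\bar{\boldsymbol{\mathcal I}}$ be the integral of $\tilde{\mathbf B}\tilde{\mathbf B}^T$ over the unsaturated arcs. Let $\boldsymbol{\mathcal S}$ be the integral of $\pm u_{\max}\tilde{\mathbf B}$ over the saturated arcs, each taken with its own sign. Splitting the integral in Eq. (8) yields the terminal-value system of [5],

$$
(\mathbf I+\bar{\boldsymbol{\mathcal I}}\mathbf W)\,\mathbf z=\boldsymbol{\mathcal S}-\mathbf R \tag{11}
$$

Its determinant is $1+a\bar{\mathcal I}_{11}+b\bar{\mathcal I}_{22}+ab\det\bar{\boldsymbol{\mathcal I}}\ge1$, because $\bar{\boldsymbol{\mathcal I}}$ is positive semidefinite.

Conversely, suppose that $\mathbf z$ solves Eq. (11) for a trial sequence of arcs, with $|\bar u_0|\le u_{\max}$ on the unsaturated arcs and $\pm\bar u_0\ge u_{\max}$ on the saturated arcs of sign $\pm$. Then $\mathbf z$ solves Eq. (8), and the trial command is the global optimum.

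## V. Reachability of the Terminal Demands

### A. Zero-Order Dynamics and the Reachability Conditions

For zero-order dynamics, $d_M=1$ and $h=0$, so $\tilde B_1=-g$ and $\tilde B_2=1/V_M$. By Eq. (5), the terminal demands are

$$
\int_0^{t_{go}}g\,u\,d\xi=Z_1,\qquad \int_0^{t_{go}}u\,d\xi=V_MR_2 \tag{12}
$$

In [5], $K_M$ is cubic and $g$ is assumed strictly monotonic on $[0,t_{go}]$. (The function $\bar u_0$ of Sec. IV is then monotonic, so the optimal command has at most two switching times.) Reversing the signs of both $g$ and $Z_1$ leaves Eq. (12) unchanged, so $g$ may be taken increasing, with $g(0)=0$. The proof below needs only the weaker assumption

**(M)** $g$ is continuous and nondecreasing on $[0,t_{go}]$, and positive on $(0,t_{go}]$.

Under (M), the function $G(\xi)\triangleq\int_0^\xi g\,d\eta=-\mathcal Q_1(\xi)$ is strictly increasing. Define

$$
p_\pm\triangleq\frac{t_{go}}2\pm\frac{V_MR_2}{2u_{\max}},\qquad q_\pm\triangleq\frac{G(t_{go})}2\pm\frac{Z_1}{2u_{\max}} \tag{13}
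$$

so that $p_++p_-=t_{go}$ and $q_++q_-=G(t_{go})$. The result of [5, Sec. V.C] consists of the following two statements, which are proved here under (M).

**(A)** *The terminal demands are reachable if and only if*

$$
|R_2|\le\frac{u_{\max}t_{go}}{V_M}\quad\text{and}\quad R_1^-\le R_1\le R_1^+,\qquad R_1^\pm\triangleq\pm u_{\max}\bigl[G(t_{go})-2G(p_\pm)\bigr] \tag{14}
$$

**(B)** *Zero miss is attainable if and only if $|Z_1|\le u_{\max}G(t_{go})$. In that case, each equation $G(\tau_\pm)=q_\pm$ has exactly one root in $[0,t_{go}]$, and the angles attainable with zero miss form the nonempty interval $[\chi_c^{\min},\chi_c^{\max}]$, where*

$$
\chi_c^{\min}=Z_2-\frac{u_{\max}}{V_M}(2\tau_--t_{go}),\qquad \chi_c^{\max}=Z_2+\frac{u_{\max}}{V_M}(2\tau_+-t_{go}) \tag{15}
$$

In the notation of [5], $p_\pm=t_{go_s}^\pm$, $\tau_-=t_{go_s}^\star$, and $\tau_+=t_{go_s}^{\star\star}$.

### B. The Reachable Demands

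The first condition in Eq. (14) says that $p_\pm\ge0$. Also, Eq. (13) gives $\pm(R_1^\pm-R_1)=2u_{\max}[q_\pm-G(p_\pm)]$. Hence Eq. (14) is the same as

$$
p_\pm\ge0\quad\text{and}\quad G(p_\pm)\le q_\pm\qquad\text{for both signs} \tag{16}
$$

Split the command into the complementary weights $v_\pm\triangleq\frac12(1\pm u/u_{\max})$. For either choice of sign, $u$ is admissible exactly when $0\le v_\pm\le1$, and Eq. (12) is equivalent to

$$
\int_0^{t_{go}}v_\pm\,d\xi=p_\pm,\qquad \int_0^{t_{go}}g\,v_\pm\,d\xi=q_\pm \tag{17}
$$

*Necessity.* Fix a sign and let $P(\xi)\triangleq\int_0^\xi v_\pm\,d\eta$. Then $0\le P(\xi)\le\xi$, and in particular $p_\pm=P(t_{go})\ge0$. The function $G(P(\xi))$ is Lipschitz, with derivative $g(P)\,v_\pm$ almost everywhere. Since $g$ is nondecreasing,

$$
G(p_\pm)=\int_0^{t_{go}}g\bigl(P(\xi)\bigr)\,v_\pm(\xi)\,d\xi\;\le\;\int_0^{t_{go}}g(\xi)\,v_\pm(\xi)\,d\xi=q_\pm \tag{18}
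$$

*Sufficiency.* Assume Eq. (16). For $0\le s\le p_-$, let $v_+$ be the pulse equal to one on $[s,s+p_+]$ and zero elsewhere. Its integral is $p_+$, and

$$
\int_0^{t_{go}}g\,v_+\,d\xi=G(s+p_+)-G(s) \tag{19}
$$

At $s=0$, this equals $G(p_+)\le q_+$. At $s=p_-$, it equals $G(t_{go})-G(p_-)\ge G(t_{go})-q_-=q_+$. By continuity, some $s$ gives exactly $q_+$, and Eq. (17) holds. This proves (A).

The two end positions of the pulse are the extreme commands of [5]. They switch at $p_+$ and $p_-$ and produce the miss corrections $R_1^+$ and $R_1^-$, respectively. By (A), these are the largest and smallest miss corrections compatible with $R_2$.

### C. The Limiting Commanded Angles

By Eq. (12), zero miss requires $|Z_1|\le u_{\max}G(t_{go})$. When this holds, the constant command $u=Z_1/G(t_{go})$ is admissible and gives zero miss, so at least one angle is attainable. Moreover, $q_\pm\in[0,G(t_{go})]$, so the roots $\tau_\pm=G^{-1}(q_\pm)$ exist and are unique.

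Applying $G^{-1}$ turns Eq. (16) into

$$
p_+\le\tau_+\quad\text{and}\quad p_-\le\tau_- \tag{20}
$$

The conditions $p_\pm\ge0$ can be dropped, because Eq. (20) implies $p_\pm=t_{go}-p_\mp\ge t_{go}-\tau_\mp\ge0$. By Eq. (13), the two inequalities in Eq. (20) are $\chi_c\le\chi_c^{\max}$ and $\chi_c\ge\chi_c^{\min}$. This proves (B).

### D. Higher-Order Missile Dynamics

Return to the influence functions of Eq. (6). *Suppose that $g(\xi)=\xi K_M(\xi)$ is strictly increasing on $[0,t_{go}]$, and that $H$ is positive with $\log H$ concave on $(0,t_{go}]$. Then (B) holds with $G=-\mathcal Q_1$ and*

$$
\chi_c^{\min}=Z_2-u_{\max}\bigl[2\mathcal Q_2(\tau_-)-\mathcal Q_2(t_{go})\bigr],\qquad \chi_c^{\max}=Z_2+u_{\max}\bigl[2\mathcal Q_2(\tau_+)-\mathcal Q_2(t_{go})\bigr] \tag{21}
$$

The assumption on $H$ includes the first-order lag $H(\xi)=1-e^{-\xi/\tau_M}$ with $\tau_M>0$, which is positive and concave for $\xi>0$.

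For the proof, use $\theta=V_M\mathcal Q_2(\xi)$ as the time variable. Since $d\theta=H\,d\xi$, the demands take the form of Eq. (12) on the horizon $V_M\mathcal Q_2(t_{go})$, with $g$ replaced by

$$
\hat g\triangleq-\frac{\tilde B_1(\xi)}{H(\xi)}=\int_0^\xi g'(\eta)\,\frac{H(\xi-\eta)}{H(\xi)}\,d\eta \tag{22}
$$

The second equality follows from Eq. (6) by integration by parts, using $g(0)=0$.

The polynomial $g'$ is nonnegative and has finitely many zeros, so $\hat g>0$ for $\xi>0$. The ratio in the integrand is nondecreasing in $\xi$ because $H'/H$ is nonincreasing, and the range of integration grows with $\xi$. Hence $\hat g$ is nondecreasing, and it extends continuously to $\theta=0$.

Assumption (M) therefore holds in the variable $\theta$, and the primitive of $\hat g$ is $\int_0^\theta\hat g\,d\theta'=-\mathcal Q_1(\xi)$. Statement (B) applies, and replacing $t_{go}$ and $\tau_\pm$ in Eq. (15) by $V_M\mathcal Q_2(t_{go})$ and $V_M\mathcal Q_2(\tau_\pm)$ gives Eq. (21).

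## VI. Conclusions

For zero-order dynamics with a monotonic miss influence function, the reachability conditions of Azaryahu and Shaferman reduce to one inequality imposed on two complementary weights. Necessity follows because a weight bounded by one accumulates no faster than time, and sufficiency follows by sliding a pulse. Inverting the inequality gives the limiting intercept angles.

Under the same assumption on the geometry, a change of time variable extends these limits to missile dynamics with a positive log-concave step response. For arbitrary linear missile dynamics, the bounded optimal command exists, is unique, and is given by any consistent solution of the arc equations. All of these statements concern the linearized model with a fixed final time and a known target maneuver.
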